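# Limits of orientation adaptivity for the latent orientation invariant tubal nuclear norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The latent orientation invariant tubal nuclear norm (OITNN-L) is meant to let robust tensor decomposition perform as if the orientation of lowest tubal rank were known. For a $K$-way tensor of side $d$ and tubal rank $r$ in one orientation, the published squared error under noise level $\sigma$ is $O(\sigma^2rd^{K-1})$. That bound does not display the incoherence parameter $\beta$ which its analysis assumes. We show, for equal weights, that $\beta$ cannot be dispensed with. First, we give an explicit 3-way tensor of tubal rank two at which OITNN-L is differentiable, so that norm minimization needs all $d^3$ Gaussian measurements. Second, for every $K\ge3$ we construct tensors of tubal rank one with error $\Omega(\sigma^2d^K)$ for all regularization parameters, when the signal amplitude and constraint levels are quasi-polynomial multiples of $\sigma$. Third, we bound the error without outliers by $O(\sigma(\sigma+\beta)rd^{K-1})$, and show that the exponent of $\beta$ is optimal when the regularization dominates the noise.

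**Keywords:** tensor recovery, t-SVD, latent norm, estimation error, lower bound

## 1 Introduction

The tubal nuclear norm (TNN), built on the t-SVD [2], gives strong guarantees for tensors of low tubal rank [3, 4]. These guarantees require the user to pick the right orientation. Wang et al. [1] addressed this with two norms that involve all orientations. The latent one, OITNN-L, splits a tensor into $K$ components and charges each component its TNN in one orientation.

For a cubical tensor with tubal rank $r$ in its best orientation and no outliers, Theorem 4 and Remark 1 of ref. [1] give the squared error $O(\sigma^2rd^{K-1})$. This is also the rate of TNN in the best orientation. The analysis assumes an incoherence condition with parameter $\beta$, introduced to separate the latent components. The parameter does not appear in the final rate, and Algorithm 2 of ref. [1] does not enforce the condition. It is therefore natural to hope that the condition is unnecessary when only the sum of the components is wanted.

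We show that it is necessary. The results below are for cubical tensors and equal weights.

(1) OITNN-L is differentiable at an explicit 3-way tensor of tubal rank two. Norm minimization then needs all $d^3$ Gaussian measurements, where TNN needs $O(d^2)$.

(2) For each $K\ge3$ and $0<\delta\le1$, some tensor of tubal rank one has error $\Omega(\sigma^2d^{K-\delta})$ under every choice of regularization parameters. Its amplitude and the constraint levels are at most $\sigma d^{O(\log(2/\delta))}$ and at least that large, respectively. With $\delta=1/\log d$, the estimator is no better in order than the raw data.

(3) Under incoherence, the error without outliers is $O(\sigma(\sigma+\beta)rd^{K-1})$, which improves the factor $(\sigma+\beta)^2$ implied by Theorem 2 of ref. [1]. When the regularization dominates the noise and $r\le\sqrt d$, the linear dependence on $\beta$ is optimal. For such regularization and with the incoherence constraint dropped, even a tensor of tubal rank one with entries bounded by $\sigma$ can have error $\Omega(\sigma^2d^{K-0.81})$.

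Sect. 2 fixes the notation and the model. Sect. 3 gives the constructions and discusses earlier work. The error bounds are stated in Sect. 4, and Sect. 5 lists what remains open. The theorems are proved in the Appendix.

## 2 Notations and preliminaries

**Notations.** Fix $K\ge3$. Calligraphic letters denote real tensors indexed by $\mathbb Z_d^K$, and modes are numbered cyclically. Put
$$D=d^K,\qquad \omega=\sqrt d+\sqrt{d^{K-2}},$$
so that $d^{K-2}\le\omega^2\le4d^{K-2}$. The positive constants $c,C$ depend only on $K$, unless a subscript shows otherwise. "With high probability" means with probability at least $1-\exp(-cd)$ for large $d$. The *polar factor* of a matrix with compact SVD $U\Sigma V^*$ is $UV^*$.

### 2.1 Tubal norms in the Fourier domain

Let $\mathcal F$ be the unitary DFT along all modes. It maps real tensors isometrically onto the arrays with $X(-x)=\overline{X(x)}$. Let $\mathcal X^{k,j}$ be the $d\times d^{K-2}$ matrix obtained from $\mathcal F\mathcal X$ by fixing $x_{k+1}=j$ and using $x_k$ as the row index. We call these matrices the *slices of orientation $k$*, and define
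$$r_k(\mathcal X)=\max_j\operatorname{rank}\mathcal X^{k,j},\qquad N_k(\mathcal X)=\sum_j\|\mathcal X^{k,j}\|_*,\qquad N_k^*(\mathcal X)=\max_j\|\mathcal X^{k,j}\| .$$
The DFTs along modes other than $k+1$ act unitarily on each slice. Hence the mode-$k$ 3d-unfolding of ref. [1] has tubal rank $r_k$, TNN $N_k/\sqrt d$ and spectral norm $\sqrt d\,N_k^*$. With equal weights, OITNN-L is $N/(K\sqrt d)$, where
$$N(\mathcal X)=\min_{\sum_k\mathcal X_k=\mathcal X}\ \sum_kN_k(\mathcal X_k).$$
The dual norm of $N$ is $N^*=\max_kN_k^*$ (Lemma 2 of ref. [1]). The subgradients of $N$ at $\mathcal X$ are the tensors $\mathcal W$ with $N^*(\mathcal W)\le1$ and $\langle\mathcal W,\mathcal X\rangle=N(\mathcal X)$.

Given $\mathcal A$ and $k$, let $P^\perp$ project each slice of orientation $k$, on both sides, away from the column and row spaces of the corresponding slice of $\mathcal A$. We call $P=I-P^\perp$ the *tangent projection*. With $R=\sum_j\operatorname{rank}\mathcal A^{k,j}\le d\,r_k(\mathcal A)$, the standard matrix inequalities give
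$$N_k(\mathcal A+\mathcal X)\ge N_k(\mathcal A)+N_k(P^\perp\mathcal X)-N_k(P\mathcal X),\tag{1}$$
$$N_k(P\mathcal X)\le\sqrt{2R}\,\|P\mathcal X\|_F,\qquad \|P\mathcal X\|_F\le\sqrt{2R}\,N_k^*(\mathcal X).\tag{2}$$

**Lemma 1.** Let $\mathcal E$ have independent entries, all $N(0,\sigma^2)$ or all uniform on $\{\pm\sigma\}$. For any fixed orthogonal projection $P$ on real tensors, $N^*(P\mathcal E)\le8\sigma\omega$ with high probability.

*Proof.* For unit vectors $\mathbf a,\mathbf b$, the quantity $\operatorname{Re}\mathbf a^*(P\mathcal E)^{k,j}\mathbf b$ is a linear functional of $\mathcal E$ of norm at most one. It exceeds $4\sigma\omega$ with probability at most $\exp(-8\omega^2)$. The two spheres have $1/4$-nets giving at most $9^{2\omega^2}$ pairs, and the spectral norm is at most twice the maximum over these pairs. Take a union bound over the pairs and the $Kd$ slices. ∎

### 2.2 The estimator

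We observe $\mathcal Y=\mathcal L^*+\mathcal S^*+\mathcal E$, where $\mathcal S^*$ has $s$ nonzero entries. With $\lambda=\lambda_\iota/(K\sqrt d)$, Model II of ref. [1] reads
$$\begin{aligned}\min_{\{\mathcal L_k\},\mathcal S}\ &\tfrac12\Big\|\mathcal Y-\sum_k\mathcal L_k-\mathcal S\Big\|_F^2+\lambda\sum_kN_k(\mathcal L_k)+\mu\|\mathcal S\|_1\\ \text{s.t. }\ &\Big\|\sum_k\mathcal L_k\Big\|_\infty\le\alpha,\qquad N_l^*(\mathcal L_k)\le\beta\omega\quad(l\ne k).\end{aligned}\tag{3}$$
We allow $\alpha=\infty$ and $\beta=\infty$. Algorithm 2 of ref. [1] solves the case $\beta=\infty$.

We call $\mathcal L^*$ *$(\alpha,\beta)$-admissible* if a decomposition attaining $N(\mathcal L^*)$ satisfies the constraints in (3). This is the assumption in eqs. (22)–(24) of ref. [1]. For a solution of (3), write
$$\hat{\mathcal L}=\sum_k\hat{\mathcal L}_k,\qquad \Delta=\hat{\mathcal L}-\mathcal L^*,\qquad \mathfrak E=\|\Delta\|_F^2+\|\hat{\mathcal S}-\mathcal S^*\|_F^2 .$$

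## 3 Low tubal rank tensors with high-rank subgradients

For a 3-way array $A(x,y,z)$, an *$x$-slice* is a matrix obtained by fixing $x$, and $\|A\|_x$ is the largest spectral norm of an $x$-slice. We use the same notation for $y$ and $z$. When $K=3$, the $y$-, $z$- and $x$-slices of $\mathcal F\mathcal X$ are the slices of orientations 1, 2 and 3.

### 3.1 A point of differentiability

**Definition 1 (Pyramid tensor).** Let $K=3$. For $0\le z\le d-1$, let $I_z=\{0,\dots,z\}$ and $J_z=\{z,\dots,d\}$, viewed as subsets of $\mathbb Z_d$. Define $\mathcal Q$ by
$$\mathcal F\mathcal Q(x,y,z)=\mathbf 1[x,y\in I_z]+\mathbf 1[x,y\in J_z].$$

We have $J_z=-I_{d-z}$ for $z\ne0$, and both $I_0$ and $J_0$ are symmetric. So $\mathcal Q$ is real. Clearly $r_2(\mathcal Q)\le2$.

**Lemma 2.** The norm $N$ has exactly one subgradient at $\mathcal Q$, namely $\mathcal F^{-1}Z$ with $Z(x,y,z)=\mathbf 1[x+y=z]$.

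*Proof.* All slices of $Z$ are permutation matrices, and $x\mapsto z-x$ preserves both $I_z$ and $J_z$. Therefore
$$N(\mathcal Q)\ge\langle Z,\mathcal F\mathcal Q\rangle=\sum_z(|I_z|+|J_z|)=N_2(\mathcal Q)\ge N(\mathcal Q),$$
and $\mathcal F^{-1}Z$ is a subgradient.

Let $W$ be the Fourier transform of any subgradient. Each $z$-slice of $W$ is a contraction, and the displayed value is attained. So this slice fixes the indicator vectors of $I_z$ and $J_z$:
$$\sum_{x\in I_z}W(x,y,z)=1\quad(y\in I_z),\qquad \sum_{x\in J_z}W(x,y,z)=1\quad(y\in J_z).\tag{4}$$
Every axis-parallel line of $W$ has Euclidean norm at most one. An entry equal to 1 therefore forces zeros on the three lines through it.

We prove $W(z-y,y,z)=1$ for $0\le y\le z\le d-1$ by lexicographic induction on $(z,y)$. Let $0\le x\le z$.

- If $x<z-y$, then $W(x,y,x+y)=1$ by induction, so $W(x,y,z)=0$.
- If $x>z-y$, then $W(x,z-x,z)=1$ by induction, so $W(x,y,z)=0$.

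Only $x=z-y$ remains in the first sum of (4), which proves the claim.

Conjugate symmetry extends the claim to $z\ne0$ and $y\in J_z$, and hence to all $y$ when $z\ne0$. It follows that $W(x,y,0)=0$ whenever $x+y\ne0$. The second sum of (4) at $z=0$ now gives $W(-y,y,0)=1$. Thus $W=Z$. ∎

### 3.2 A building block on the hypercube

Lemma 2 does not say how strong the signal must be before the defect is visible. The next construction gives this control. We call $(T,Z)$ a *polar pair* if each $y$-slice of $Z$ is the polar factor of the corresponding $y$-slice of $T$.

**Definition 2.** Let $p=1$ or $p\ge6$, and let $0<\eta\le1/4$. Put
$$h=1+\eta^2,\qquad\kappa=1+2\eta,\qquad\gamma=\frac{2\eta^2}{ph},\qquad \kappa'=\begin{cases}\kappa,&p=1,\\ \sqrt{p+1},&p\ge6.\end{cases}$$
Let $V\subset\mathbb F_2^p$ consist of $0$ and the $p$ unit vectors. Set $w(0)=1$, $w=\eta/\sqrt p$ on the unit vectors, and $w=0$ outside $V$. For $x\in V$ and $y,z\in\mathbb F_2^p$, define
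$$T_0(x,y,z)=w(x)\,w(y+z)\,(-1)^{x\cdot z}.$$

**Lemma 3.** The $z$-slices of $T_0$ have rank one. Each $y$-slice has $p+1$ nonzero singular values, all in $[\gamma,h]$. The polar pair $(T_0,Z_0)$ satisfies
$$\|T_0\|_z=h,\qquad\|T_0\|_x\le\kappa'h,\qquad\|Z_0\|_z\le\kappa,\qquad\|Z_0\|_x\le\kappa'.$$

*Proof.* The statements on the $z$-slices of $T_0$ follow from the product form and $\|w\|_2^2=h$.

In a $y$-slice, write $z=y+g$. The nonzero part has entries $(-1)^{x\cdot y}M(x,g)$ for $x,g\in V$, where
$$M=ww^\top-(2\eta^2/p)\,\Pi,\qquad\Pi=\operatorname{diag}(0,1,\dots,1).$$
Let $\mathbf e=(1,0,\dots,0)^\top$ and $\mathbf f=(0,1,\dots,1)^\top/\sqrt p$. On the orthogonal complement of these two vectors, $M=-(2\eta^2/p)I$. On their span,
$$M=\begin{pmatrix}1&\eta\\ \eta&\eta^2-2\eta^2/p\end{pmatrix},$$
with determinant $-2\eta^2/p$. The top eigenvalue $\nu$ lies in $[1,h]$, because $\mathbf e^\top M\mathbf e=1$ and $M\preceq ww^\top$. The other eigenvalue is $-2\eta^2/(p\nu)$. This proves the singular value bounds.

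The top eigenvector $\mathbf u=\mathbf e\cos\theta+\mathbf f\sin\theta$ satisfies $1+\eta\tan\theta=\nu$, so $0\le\tan\theta\le\eta$. All other eigenvalues are negative. Hence the polar factor of $M$ is $U=2\mathbf u\mathbf u^\top-I$, and
$$Z_0(x,y,z)=(-1)^{x\cdot y}U(x,y+z),$$
where $U$ is extended by zero outside $V$.

Up to row signs, the nonzero part of a $z$-slice of $Z_0$ is the symmetric matrix
$$\big[(-1)^{x\cdot g}U(x,g)\big]_{x,g\in V}=I+2(\mathbf u\mathbf u^\top-\mathbf e\mathbf e^\top)-\frac{4\sin^2\theta}{p}\,\Pi .$$
Since $\|\mathbf u\mathbf u^\top-\mathbf e\mathbf e^\top\|=\sin\theta\le\eta$, its eigenvalues lie in $[1-2\eta-4\eta^2,\,1+2\eta]\subset(0,\kappa]$.

Finally, each $x$-slice is a convolution matrix up to signs, so its norm is at most the $l_1$-norm of its kernel. For $T_0$ this is at most $\|w\|_1\le\kappa'h$. For $Z_0$ the kernel is a row of the orthogonal matrix $U$. Its $l_1$-norm is at most $\sqrt{p+1}$, and it equals $\cos2\theta+\sin2\theta\le\kappa$ when $p=1$. ∎

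### 3.3 Amplification to real $K$-way tensors

For integers $t,r\ge1$, put $n=\lfloor(d-1)/2\rfloor$ and
$$m=r(2^p\kappa^2)^t,\qquad\rho=r\Big(\frac{p+1}{\kappa^2}\Big)^t,\qquad B=\Big(\frac{ph^2}{2\eta^2}\Big)^t,\qquad a=C_1(\log d)^{K/2}B\kappa^{-t}\sqrt{r/d}.\tag{5}$$
Here $C_1$ is a sufficiently large constant depending on $K$. Note that $B\ge8$ and $\rho\le m$.

**Lemma 4.** If $5m\le n$, there are real $K$-way tensors $\mathcal T,\mathcal Z$ with the following properties.

(a) $r_2(\mathcal T)\le r$ and $N^*(\mathcal T)\le B$.

(b) Each slice $\mathcal Z^{1,j}$ is the polar factor of $\mathcal T^{1,j}$, whose nonzero singular values are at least 1.

(c) $N_k^*(\mathcal Z)\le1/2$ for $k\ne1$, and $\|\mathcal Z\|_F^2\ge\rho d/15$.

(d) $\omega\|\mathcal T\|_\infty\le a$ and $\omega\|\mathcal Z\|_\infty\le a$.

*Proof.* **Step 1: a 3-way pair.** Take the $t$-th Kronecker powers of $T_0/\gamma$ and $Z_0$. Multiply both, in the Kronecker sense, by the array $\mathbf 1[x+y=z]$ on $\mathbb Z_r^3$. Ranks, singular values and polar factors of slices are multiplicative under these operations.

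Next repeat every $z$-slice $q=\lceil4\kappa^{2t}\rceil$ times and divide by $\sqrt q$. This divides $\|\cdot\|_z$ by $\sqrt q$ and acts isometrically on the $x$- and $y$-slices. Do the same for the $x$-slices with $q'=\lceil4\kappa'^{2t}\rceil$. Since $(p+1)\kappa'^2\le2^p\kappa^2$, all three sides are now at most $5m$.

Take the direct sum of $\lfloor n/(5m)\rfloor$ copies and pad with zeros. We obtain a polar pair $(T,Z)$ on $\{1,\dots,n\}^3$. The $z$-slices of $T$ have rank at most $r$, and the nonzero singular values of its $y$-slices are at least 1. All slices of $T$ have norm at most $B$, and $\|Z\|_x,\|Z\|_z\le1/2$. One copy contributes $m\rho$ to $\|Z\|_F^2$ and $mrB^2\kappa^{-2t}$ to $\|T\|_F^2$. Hence
$$\rho n/10\le\|Z\|_F^2\le\|T\|_F^2\le nrB^2\kappa^{-2t}.\tag{6}$$

**Step 2: more modes.** If $K\ge4$, let $\Phi$ be the unitary $n\times n$ Fourier matrix. Replace each $A\in\{T,Z\}$ by
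$$A(x,y,z)\prod_{k=4}^K\Phi(z,x_k).$$
This multiplies the slices of orientations 1 and 2 by isometries. The other orientations are controlled as follows.

- For $k=3$ and $K=4$, a slice has norm $n^{-1/2}$ times that of the concatenation of the $n$ $x$-slices of $A$. This is at most $\|A\|_x$.
- For $3\le k<K$ and $K\ge5$, the singular values of a slice are $\|A(\cdot,\cdot,z)\|_F/\sqrt n\le\|A\|_z$, because the rows of $\Phi$ are orthonormal.
- For $k=K$, the singular values of the slice $x=j$ are $\|A(j,\cdot,z)\|_2\le\|A\|_z$.

**Step 3: real tensors.** Multiply both arrays by $\prod_k\varepsilon_k(x_k)$, where the $\varepsilon_k(x_k)$ are independent random signs. This preserves all singular values and the polar relation. Add to each array $A$ its reflection $\overline{A(-\cdot)}$, and apply $\mathcal F^{-1}$. The sets $\{1,\dots,n\}$ and $-\{1,\dots,n\}$ are disjoint in $\mathbb Z_d$, so the two parts occupy different slices. Since $n\ge d/3$, this proves (a)–(c).

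Each entry of $\mathcal T$ or $\mathcal Z$ is a real polynomial of degree $K$ in the signs, with $L^2$-norm at most $2\|T\|_F/\sqrt D$. For such a polynomial, hypercontractivity gives $\|f\|_{L^\ell}\le\ell^{K/2}\|f\|_{L^2}$ for $\ell\ge2$ (Theorem 9.21 of ref. [14]). Take $\ell=\log(4D)$, and use Markov's inequality and a union bound over the $2D$ entries. For some choice of signs, all entries are at most $C(\log d)^{K/2}\|T\|_F/\sqrt D$. With (6), this gives (d). ∎

By (b) and (c), $N(\mathcal T)=\langle\mathcal Z,\mathcal T\rangle=N_1(\mathcal T)$. Moreover, the only minimizing decomposition puts all of $\mathcal T$ in the first component. The norm thus selects orientation 1, although the low tubal rank is in orientation 2.

### 3.4 Connections and differences with existing works

- **Latent Schatten norm.** Tomioka and Suzuki [5] introduced the incoherence condition and the minimum-rank bound on which the analysis in ref. [1] is modelled. Sufficient conditions for recovering latent components appear in ref. [7]. The norm of ref. [5] cannot behave as in Lemma 2. If a mode has rank $r$, projecting a subgradient onto the corresponding subspace increases no unfolding norm, and gives a subgradient of squared Frobenius norm at most $r$. For OITNN-L the projection would vary from slice to slice, and the argument fails.
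- **Lower bounds for convex estimators.** Mu et al. [8] showed that a sum of nuclear norms can be as bad as its best single term. Here the latent norm is polynomially worse than one of its terms. Slow rates for the Lasso are studied in ref. [10]. Our treatment of small and large $\lambda$ follows Bellec's noise barrier and large signal bias [9]. The link between small-noise risk and the subdifferential is developed in ref. [11]. We know of no earlier lower bound of our kind for OITNN-L.
- **The building block.** Definition 2 borrows the basic pattern of two-server private information retrieval [12], in which adjacent vertices of a cube differ in one coordinate. Pudlák, Rödl and Sgall [13] used related protocols to bound Razborov's contact rank, which is the sum of slice ranks that $N$ relaxes when $K=3$.

## 4 Statistical performance

### 4.1 Deterministic bound

The following theorem rearranges the decomposability argument of refs. [1, 5, 6]. Unlike Theorem 2 of ref. [1], it does not require $\lambda$ to grow with $\beta$.

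**Theorem 1.** Let $\mathcal L^*$ be $(\alpha,\beta)$-admissible with $\alpha,\beta<\infty$, and let $r=\min_kr_k(\mathcal L^*)$. If $\lambda\ge2N^*(\mathcal E)$ and $\mu\ge2(\|\mathcal E\|_\infty+2\alpha)$, every solution of (3) satisfies
$$\mathfrak E\le32\lambda(\lambda+2K\beta\omega)\,rd+9\mu^2s .$$
The same bound holds with $r=\sum_kr_k(\mathcal L_k^*)$ for any decomposition $\mathcal L^*=\sum_k\mathcal L_k^*$ that satisfies the constraints in (3).

For Gaussian noise and $\lambda=16\sigma\omega$, Lemma 1 gives, with high probability,
$$\mathfrak E\le C\sigma(\sigma+\beta)\,rd^{K-1}+9\mu^2s.\tag{7}$$

### 4.2 Lower bounds

In this subsection $\mathcal S^*=0$, and $\mathcal E$ has independent $N(0,\sigma^2)$ entries.

**Theorem 2.** Let $K=3$ and $d\ge2$, and let $\mathcal Q$ be the pyramid tensor.

(i) Given fewer than $d^3$ independent Gaussian linear measurements of $\mathcal Q$, almost surely $\mathcal Q$ does not minimize $N$ among the tensors consistent with them.

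(ii) Let $\hat{\mathcal L}_\lambda$ minimize $\frac12\|\mathcal Q+\mathcal E-\mathcal L\|_F^2+\lambda N(\mathcal L)$. Then
$$\liminf_{\sigma\to0}\ \sigma^{-2}\,\mathbb E\inf_{\lambda\ge0}\|\hat{\mathcal L}_\lambda-\mathcal Q\|_F^2\ge d^3-1 .$$

For comparison, $\lambda=0$ gives the value $d^3$ in (ii). TNN in orientation 2 recovers $\mathcal Q$ from $O(d^2)$ Gaussian measurements [4].

**Theorem 3.** Let $d\ge C$, $0<\delta\le1$ and $\Gamma=d^{\,2\log_2(24/\delta)}$. There is a $(\Gamma\sigma,\Gamma\sigma)$-admissible tensor $\mathcal L^*$ with $r_2(\mathcal L^*)=1$ for which the following holds with high probability. For all $\lambda,\mu\ge0$ and all $\alpha,\beta\in[\Gamma\sigma,\infty]$, every solution of (3) satisfies
$$\mathfrak E\ge c\,\sigma^2d^{K-\delta}.$$
In particular, $\delta=1/\log d$ gives $\mathfrak E\ge c\sigma^2D$ with $\Gamma=d^{O(\log\log d)}$.

The bound holds for all parameters simultaneously, so it also covers data-driven tuning.

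**Theorem 4.** Let $d\ge C$. In each case below there is a $(\sigma,b\sigma)$-admissible tensor $\mathcal L^*$ with $r_2(\mathcal L^*)\le r$. With high probability, the stated bound holds for every solution of (3), for all $\lambda\ge16\sigma\omega$, $\mu\ge0$, $\alpha\in[2\sigma,\infty]$ and $\beta\in[b\sigma,\infty]$.

(i) If $r\le\sqrt d$ and $114\le b\le\log d$, then $\mathfrak E\ge c\,\sigma^2b\,rd^{K-1}$.

(ii) If $0<\delta<1$, $r\le\sqrt d$ and $C_\delta\le b\le d^{c_\delta}$, then $\mathfrak E\ge c_\delta\,\sigma^2b^{1-\delta}rd^{K-1}$.

(iii) If $r=1$ and $b=d^{0.55}$, then $\mathfrak E\ge c\,\sigma^2d^{K-0.81}$.

**Remark 1.** Take $\beta=b\sigma$. Part (i) matches (7) up to a constant, and part (ii) shows that the exponent of $\beta$ in (7) cannot be lowered. Theorem 3 shows that the minimum-rank bound in Theorem 4 of ref. [1] can hold only if its constants grow with $\beta/\sigma$. The deterministic Theorem 2 of ref. [1] is not contradicted.

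**Remark 2.** Unequal weights $v_k>0$, fixed in advance, do not restore adaptivity. Relabel the modes cyclically so that $v_1$ is smallest, and put $\lambda=\lambda_\iota v_1/\sqrt d$. The penalty is then at least $\lambda N(\hat{\mathcal L})$, and it equals $\lambda N_1$ on decompositions that use only the first component. The proofs of Theorems 3 and 4 use nothing else about the penalty.

**Remark 3.** The failure belongs to the norm, since adaptation itself is easy when $r$ is known and $s=0$. Among the $K$ rank-$r$ truncated t-SVDs of $\mathcal Y$, let $\tilde{\mathcal L}$ be the one closest to $\mathcal Y$, and put $e=\|\tilde{\mathcal L}-\mathcal L^*\|_F$. Let $\mathcal A$ be the truncation of $\mathcal L^*$ in the same orientation. It is one of $K$ fixed tensors, and $\|\mathcal A-\mathcal L^*\|_F\le e$. With high probability,
$$e^2\le2\langle\mathcal E,\tilde{\mathcal L}-\mathcal A\rangle+2\langle\mathcal E,\mathcal A-\mathcal L^*\rangle\le4\sqrt{2rd}\,N^*(\mathcal E)\,e+2\sigma\sqrt d\,e .$$
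Hence $e^2\le C\sigma^2rd^{K-1}$ without any incoherence.

## 5 Conclusions

OITNN-L adapts to the orientation of lowest tubal rank under incoherence. In the ranges of Theorem 4, the worst-case price is essentially linear in $\beta/\sigma$. Without incoherence the norm can lose all benefit of low rank, even at tubal rank one. These are worst-case statements and do not conflict with the experiments in ref. [1]. Three questions remain open.

- **Bounded signals.** For tubal rank one, $\alpha=2\sigma$, $\beta=\infty$, $\lambda=16\sigma\omega$ and $\mu$ as in Theorem 1, the usual slow-rate argument gives $\mathfrak E\le3\lambda N(\mathcal L^*)=O(\sigma^2d^{K-1/2})$. The worst-case exponent thus lies between $K-0.81$ and $K-0.5$. We have not determined it.
- **Small regularization.** Theorem 3 covers every $\lambda$, but Theorem 4 is proved only for $\lambda\ge16\sigma\omega$.
- **The omitted constraint.** We do not know whether the estimator with $\beta=\infty$ attains $\sigma^2rd^{K-1}$ on all tensors that are admissible with $\beta=O(\sigma)$.

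## Appendix

### A.1 Proof of Theorem 1

Let $\{\mathcal L_k^*\}$ be the feasible decomposition. Put $\Delta_k=\hat{\mathcal L}_k-\mathcal L_k^*$, $\Delta_S=\hat{\mathcal S}-\mathcal S^*$ and $\Sigma=\sum_kN_k(\Delta_k)$. Choose any tensors $\mathcal A_k$, with tangent projections $P_k$ in orientation $k$. Put
$$r=\sum_kr_k(\mathcal A_k),\qquad \epsilon=\sum_kN_k(\mathcal L_k^*-\mathcal A_k).$$
By (1) and (2),
$$\sum_k\big(N_k(\mathcal L_k^*)-N_k(\hat{\mathcal L}_k)\big)\le2\sqrt{2rd}\,\Big(\sum_k\|\Delta_k\|_F^2\Big)^{1/2}-\Sigma+2\epsilon .$$
Since $N_k^*(\Delta_l)\le2\beta\omega$ for $l\ne k$, we have $\sum_k\|\Delta_k\|_F^2\le\|\Delta\|_F^2+2K\beta\omega\Sigma$.

Compare the objective at the solution and at the truth:
$$\tfrac12\mathfrak E\le\langle\mathcal E,\Delta\rangle+\langle\mathcal E-\Delta,\Delta_S\rangle+\lambda\sum_k\big(N_k(\mathcal L_k^*)-N_k(\hat{\mathcal L}_k)\big)+\mu\big(\|\mathcal S^*\|_1-\|\hat{\mathcal S}\|_1\big).$$
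Here $\langle\mathcal E,\Delta\rangle\le\lambda\Sigma/2$ and $\|\mathcal E-\Delta\|_\infty\le\mu/2$. Therefore
$$\tfrac12\mathfrak E\le-\tfrac12\lambda\Sigma+2\lambda\sqrt{2rd}\,\big(\|\Delta\|_F+\sqrt{2K\beta\omega\Sigma}\big)+2\lambda\epsilon+\tfrac32\mu\sqrt s\,\|\Delta_S\|_F .$$
Young's inequality absorbs $\Sigma$, $\|\Delta\|_F$ and $\|\Delta_S\|_F$, and gives
$$\mathfrak E\le32\lambda(\lambda+K\beta\omega)\,rd+8\lambda\epsilon+9\mu^2s .$$
The choice $\mathcal A_k=\mathcal L_k^*$ proves the last assertion of the theorem.

For the first assertion, the decomposition attains $N(\mathcal L^*)$. Let $j$ be the best orientation. Take $\mathcal A_j=\mathcal L^*$ and $\mathcal A_k=0$ for $k\ne j$, and put $\mathcal X=\sum_{k\ne j}\mathcal L_k^*$. Minimality gives
$$N_j(\mathcal L^*-\mathcal X)+\sum_{k\ne j}N_k(\mathcal L_k^*)\le N_j(\mathcal L^*).$$
By (1), $N_j(P_j^\perp\mathcal X)+\sum_{k\ne j}N_k(\mathcal L_k^*)\le N_j(P_j\mathcal X)$. By (2), it follows that $\epsilon\le2N_j(P_j\mathcal X)\le4K\beta\omega\,rd$. ∎

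### A.2 Proof of Theorem 2

Let $\mathcal Z$ be the unique subgradient from Lemma 2.

(i) The tensor $\mathcal Q$ is a minimizer only if $\mathcal Z$ lies in the span of the measurement tensors. A Gaussian random proper subspace contains a fixed nonzero tensor with probability zero.

(ii) Write $\mathcal E=\sigma\mathcal G$ and fix $\mathcal G$. Consider any sequences $\sigma\to0$ and $\lambda$ along which $\Delta/\sigma$ is bounded, where $\Delta=\hat{\mathcal L}_\lambda-\mathcal Q$. Optimality gives
$$\Delta/\sigma=\mathcal G-(\lambda/\sigma)\mathcal W$$
for a subgradient $\mathcal W$ at $\hat{\mathcal L}_\lambda$. Since $\hat{\mathcal L}_\lambda\to\mathcal Q$ and the subdifferential is bounded with closed graph, $\mathcal W\to\mathcal Z$. Thus $\lambda/\sigma$ is bounded, and $\liminf\|\Delta\|_F/\sigma\ge\operatorname{dist}(\mathcal G,\mathbb R\mathcal Z)$. The square of this distance has mean $d^3-1$. Apply Fatou's lemma. ∎

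### A.3 From subgradients to estimation error

**Lemma 5.** Let $\mathcal T,\mathcal Z$ be as in Lemma 4. Put $\tau=\sigma\omega$ and $\mathcal L^*=\tau\mathcal T$, which is $(a\sigma,B\sigma)$-admissible. Let $\mathcal S^*=0$ and let the noise be Gaussian. With high probability, for all $\mu\ge0$, $\alpha\ge(2a+1)\sigma$ and $\beta\ge2B\sigma$, every solution of (3) satisfies

(i) $\mathfrak E\ge c\sigma^2\rho\,d^{K-1}$ if $\lambda\ge16\tau$;

(ii) $\mathfrak E\ge c\sigma^2\rho^2d^{K-2}$ for every $\lambda\ge0$.

*Proof.* Put $e=\sqrt{\mathfrak E}$, $\xi=\|\mathcal Z\|_F\in[1,d]$ and $\mathcal V=\sigma\operatorname{sgn}(\mathcal E)$. Let $P$ be the tangent projection at $\mathcal L^*$ in orientation 1, so that $R=\xi^2$ in (2). By Lemma 1 and Gaussian concentration, with high probability,
$$N^*(\mathcal E),\ N^*(P^\perp\mathcal E),\ N^*(\mathcal V)\le8\tau,\qquad\langle\mathcal E,\mathcal Z\rangle\le\tau\xi^2/8,$$
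$$\|\mathcal E\|_1\ge0.75\,\sigma D,\qquad\|\mathcal E\|_F\le1.1\,\sigma\sqrt D .$$
We work on this event, which does not depend on the tuning parameters.

For $\mathcal X=-\tau\mathcal Z$ and for $\mathcal X=\mathcal V$, the decomposition $(\mathcal L^*+\mathcal X,0,\dots,0)$ is feasible, by Lemma 4 and $B\ge8$. First-order optimality with $\hat{\mathcal S}$ held fixed gives
$$\langle\mathcal E-\Delta-\hat{\mathcal S},\ \mathcal X-\Delta\rangle\le\lambda\big(N_1(\mathcal L^*+\mathcal X)-N(\hat{\mathcal L})\big).\tag{8}$$
By Lemma 4(b), $N_1(\mathcal L^*-\tau\mathcal Z)=N_1(\mathcal L^*)-\tau\xi^2$. Also $\|\Delta+\hat{\mathcal S}\|_F\le\sqrt2\,e$. So, whenever $\lambda\ge\tau/4$, taking $\mathcal X=-\tau\mathcal Z$ in (8) yields
$$\tfrac12\lambda\tau\xi^2\le\sqrt2\,e(\tau\xi+e)+\Theta,\qquad\Theta=\langle\mathcal E,\Delta\rangle+\lambda N_1(\mathcal L^*)-\lambda N(\hat{\mathcal L}).\tag{9}$$

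(i) Let $\mathcal W=\mathcal Z+P^\perp\mathcal E/\lambda$. In orientation 1 the two terms have orthogonal row and column spaces, so $N_1^*(\mathcal W)\le1$. In every other orientation each term has norm at most $1/2$. Thus $N^*(\mathcal W)\le1$, and
$$N(\hat{\mathcal L})\ge\langle\mathcal W,\hat{\mathcal L}\rangle=N_1(\mathcal L^*)+\langle\mathcal W,\Delta\rangle .$$
By (2), $\Theta\le\langle P\mathcal E-\lambda\mathcal Z,\Delta\rangle\le2\lambda\xi e$. If $e\le\tau\xi/10$, the right side of (9) is at most $0.36\,\lambda\tau\xi^2$, a contradiction. Hence $\mathfrak E\ge\tau^2\xi^2/100$, and Lemma 4(c) gives (i).

(ii) Since $\rho\le d$, we may assume $e\le\sigma\sqrt D/20$. We use
$$N(\hat{\mathcal L})\ge\langle\mathcal Z,\hat{\mathcal L}\rangle\ge N_1(\mathcal L^*)-de,\qquad N_1(\mathcal V)\le d\sigma\sqrt D .$$
Take $\mathcal X=\mathcal V$ in (8). The left side is at least
$$0.75\,\sigma^2D-1.1\,\sigma\sqrt D\,e-\sqrt2\,e(\sigma\sqrt D+e)\ge0.62\,\sigma^2D,$$
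and the right side is at most $1.05\,\lambda d\sigma\sqrt D$. Therefore $\lambda d\ge0.59\,\sigma\sqrt D$.

It follows that $\lambda\ge\tau/4$, $\|\mathcal E\|_F\le2\lambda d$ and $\tau\xi+e\le5\lambda d$. Hence $\Theta\le3\lambda de$, and (9) gives $\frac12\lambda\tau\xi^2\le11\lambda de$. Thus $e\ge\tau\xi^2/(22d)$, which proves (ii). ∎

### A.4 Proof of Theorem 3

In (5), take $p=r=1$ and $\eta=\delta/24$. Let $t$ be the largest integer with $5m\le n$. Then $m>n/15$ and $t\le\log_2d$. Also $\kappa^{4t}\le\exp(8\eta t)\le d^{\delta/2}$, so
$$\rho=m\kappa^{-4t}\ge c\,d^{1-\delta/2}.$$
For large $d$, we have $B=(h^2/2)^t\eta^{-2t}\le\Gamma/2$ and $a\le B/2$. Hence $2a+1\le\Gamma$, and Lemma 5(ii) applies. ∎

### A.5 Proof of Theorem 4

Take $\eta=1/4$. Then $\kappa=3/2$, $B=(289p/32)^t$ and $\rho=r\,(4(p+1)/9)^t$. By Lemma 5(i), it suffices to choose $p$ and $t$ so that $2B\le b$, $5m\le n$ and $a\le1/2$, with $\rho$ as large as claimed. The inequalities below hold for large $d$.

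(i) Take $t=1$ and $p=\lfloor b/19\rfloor\ge6$. Then $2B\le b$, $m\le d^{3/4}$, $a=o(1)$ and $\rho\ge rb/43$.

(ii) Fix $p\ge6$ with $4p/9\ge(10p)^{1-\delta}$. Suppose $20p\le b\le d^{1/(4p+8)}$, and let $t$ be the largest integer with $2(10p)^t\le b$. Then $2B\le b$, $m\le rb^{p+2}\le d^{3/4}$ and $a=o(1)$. Moreover, $\rho\ge r\,(b/(20p))^{1-\delta}$.

(iii) Take $p=10$, and let $t$ be the largest integer with $4000^t\le d$. Then $m=2304^t$ and $(B\kappa^{-t})^2\le3626^t$, so $5m\le n$ and $a=o(1)$. Also $2B\le2d^{0.544}\le b$. Finally $\rho=(44/9)^t\ge c\,d^{0.19}$, because $\log(44/9)/\log4000>0.191$. ∎
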